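# Multirate Refinement: The Optimal Deterministic Backward Error of Every Precision Budget for Positive Semidefinite Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

An iterative solver may compute each matrix–vector product in a different precision. We determine, up to absolute constants, what every possible supply of such products can achieve. Suppose that $\|A\|\le1$, that vector arithmetic is exact, and that $N(\tau)$ of the available products $Av$ have guaranteed error at most $\tau\|v\|$. For symmetric positive semidefinite systems of large dimension, the best backward error that a deterministic algorithm can guarantee is of order

$$\int_0^1\frac{d\tau}{(1+N(\tau))^2}.$$

This holds even if the algorithm orders its precisions adaptively. For accretive systems, which include augmented least-squares systems, the same law holds with exponent $1$ when the order is fixed in advance. One algorithm, Multirate Refinement (MRR), attains both bounds. The integral is comparable to the $\ell_1$ norm of a sequence with one term for each scale of the budget. With probability at least $4/5$, a randomized version of MRR attains the $\ell_2$ norm of that sequence. On some budgets it therefore beats every deterministic solver for semidefinite systems by an unbounded factor.

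## 1. Introduction

Refinement turns an inaccurate solver into an accurate one, and the outcome depends on how the corrections are arranged. Sketched least-squares solvers are unstable in their standard form [1] and can be stabilized by refinement [2]. Xu and Lu [3] compare iterative and recursive refinement. The two evaluate the same polynomial in exact arithmetic but respond very differently to rounding.

In the recursive arrangement, a few residuals supervise long stretches of the computation and most supervise very short ones. This suggests that they should not all be computed in the same precision, and leads to the question:

> *Given any list of precisions for the matrix–vector products, how small a backward error can be guaranteed, over all ways of organizing the computation?*

For $N$ exact products, Dereziński, Nakatsukasa and Rebrova [4] obtain backward error $O(N^{-2})$ on every semidefinite system. The optimal rate for symmetric indefinite systems is $N^{-1}$, and general matrices admit no deterministic rate independent of both dimension and conditioning [5]. For inexact products, there is a large literature on tolerances that suffice for a particular iteration [6–10]. We optimize over the iteration as well, and prove matching lower bounds.

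**Notation.** The symbol $\|\cdot\|$ is the Euclidean or operator norm. Constants in $\lesssim$ and $\asymp$, and the constants $c,C,\Gamma$, are absolute unless stated otherwise. We use two classes of real square matrices:

$$\mathcal A_1=\{A:\ \|A\|\le1,\ A+A^\top\succeq0\},\qquad \mathcal A_2=\{A\in\mathcal A_1:\ A=A^\top\}.$$

Members of $\mathcal A_1$ are called accretive. Throughout, $\nu\in\{1,2\}$ names the class.

### 1.1 Contribution

All results concern the model of Section 2, in which only the products with $A$ are inexact. Put $E_\nu=\int_0^1(1+N(\tau))^{-\nu}d\tau$.

- MRR has backward error $O(E_\nu)$ on $\mathcal A_\nu$, for every budget and every condition number (Theorem 3). The constant does not grow with the number of distinct precisions.
- In dimension at least $4N+6$, where $N$ is the number of products, no deterministic algorithm improves on this by more than a constant (Theorem 4). For $\nu=1$ we assume that the order of the precisions is fixed in advance.
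- Choosing the precisions at random replaces an $\ell_1$ norm by an $\ell_2$ norm in the bound (Theorem 6). So the restriction to deterministic algorithms cannot be removed.

## 2. Preliminary

**Inexact Products.** A product of *tolerance* $\delta$ takes a vector $v$ and returns $\mathcal O_\delta(v)$ with

$$\|\mathcal O_\delta(v)-Av\|\le\delta\|v\|.$$

The error is otherwise arbitrary. It may depend on $A$ and on the whole past, but not on future coin tosses. An algorithm knows $b\neq0$ and has no other access to $A$. All its other arithmetic is exact.

A *budget* is a list $0\le\delta_1\le\dots\le\delta_N\le1$. Each tolerance may be used once, in any order. We set $\delta_j=1$ for $j>N$, since the zero vector is a free product of tolerance $1$. Let $N(\tau)=\#\{j\le N:\delta_j\le\tau\}$.

**Backward Error.** We write $\mathrm{be}(\hat x)=\|b-A\hat x\|/\|\hat x\|$, with $\mathrm{be}(0)=\infty$. This is the least $\|\Delta A\|$ for which $(A+\Delta A)\hat x=b$. It is the usual relative backward error when $\|A\|=1$.

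**Two Norms of a Budget.** For $\tau<1$ we have $(1+N(\tau))^{-\nu}=\sum_{j:\delta_j>\tau}(j^{-\nu}-(j+1)^{-\nu})$. Integrating, and grouping the indices dyadically, gives

$$E_\nu\asymp\sum_{j\ge1}\frac{\delta_j}{j^{\nu+1}}\asymp\sum_{i\ge0}\frac{\delta_{2^i}}{2^{\nu i}}.\tag{1}$$

We also define

$$F_\nu=\Big(\sum_{i\ge0}\big(2^{-\nu i}\delta_{2^i}\big)^2\Big)^{1/2}\lesssim E_\nu .$$

## 3. Inexact Solver as Multirate Refinement

Nesting solvers that each lose a constant factor gives a loss that grows with the depth. MRR avoids this by running one recurrence without restarts. Level $k$ acts every $2^k$ steps. It recomputes four moments of the recent products at its own tolerance, and feeds back the discrepancy from level $k-1$.

### 3.1 Multirate Refinement

Let $K\ge1$ be the least integer with $2^{K+3}>N$. Put $L=2^K$ and $h_k=2^k$. For $0\le k<K$, put

$$\varepsilon_k=\delta_{2^{K-k+3}},\qquad \theta_k=\Gamma\varepsilon_kh_k^\nu,$$

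where $\Gamma\ge1$ is a sufficiently large constant. Note that $\varepsilon_0=1$.

**Signals.** A signal is a sequence of vectors $f=(f_0,\dots,f_{L-1})$, with $\|f\|^2=\sum_t\|f_t\|^2$. Let $Z$ be the delay, so $(Zf)_t=f_{t-1}$ with $f_{-1}=0$, and let $\Delta=I-Z$.

The level-$k$ *windows* are the intervals $[ih_k,(i+1)h_k)$. Let $\Pi_k$ be the orthogonal projector onto signals that are polynomials in $t$ of degree at most three on each level-$k$ window. Define

$$P_0=I,\qquad P_k=\big(I-(I-Z^{h_k})^4\big)\Pi_k\quad(1\le k\le K).$$

Thus $P_k$ moves the content of a window into the next four windows. Since $Z^L=0$, we have $P_K=0$.

**Products.** Let $x$ be the signal of iterates, and let $1\le k<K$. On each level-$k$ window, choose an orthonormal basis $\{q\}$ of the scalar polynomials of degree at most three. On that window set

$$(Y_k)_t=\sum_q q_t\;\mathcal O_{\varepsilon_k}\Big(\sum_{t'}q_{t'}x_{t'}\Big).\tag{2}$$

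This costs at most four products per window. Put $Y_0=0$. Our substitute for $Ax$ is

$$y=\sum_{k=1}^{K-1}P_k(Y_k-Y_{k-1}).\tag{3}$$

**Recurrence.** Given a shift $\lambda\ge0$, the iterates solve

$$(\Phi+\lambda I)x+y=\tilde b,\qquad \Phi=\Delta^\nu\sum_{k=0}^{K-1}\theta_k(I+h_k\Delta)^{-1},\qquad \tilde b_t=(t+1)b.\tag{4}$$

Each $(I+h_k\Delta)^{-1}$ is an exponential moving average. It supplies the damping that the errors of level $k$ require.

> **Algorithm 1. MRR: Multirate Refinement**
>
> **Input:** $b$, $\nu$, $\lambda$, and a budget.
>
> **For** $t=0,\dots,L-1$:
> 1. Compute $y_t$ from (3).
> 2. Solve the $t$-th equation of (4) for $x_t$.
> 3. Evaluate (2) on every window that ends at $t$.
>
> **Return** $\hat x=\binom{L+4}{5}^{-1}\sum_t\binom{L+2-t}{3}x_t$.

Each level keeps running moments, the coefficients of four past windows, and one moving average. MRR therefore stores $O(K)$ vectors and performs $O(K)$ vector operations per step.

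### 3.2 Structure of the Error

**Lemma 1.** *Algorithm 1 is explicit, stays within the budget, and uses its tolerances in an order fixed in advance. Moreover,*

$$y=Ax+\sum_{k=0}^{K-1}(P_k-P_{k+1})e_k,\qquad e_k=Y_k-A\Pi_kx,\qquad \|e_k\|\le\varepsilon_k\|\Pi_kx\|.$$

The next lemma says that the error left by level $k$ has little content on time scales longer than $h_k$. Let $D_k=h_k\Delta(I+h_k\Delta)^{-1}$.

**Lemma 2.** *Let $0\le k,l<K$.*

1. *We have $P_k-P_{k+1}=D_k^4Q_k$ with $\|Q_k\|\lesssim1$. If $f$ is supported in one level-$(k+1)$ window, then $Q_kf$ is supported in an interval of length $10h_k$.*
2. *We have $\|\Pi_lD_k\|\lesssim\min\{1,2^{(k-l)/2}\}$.*

## 4. Optimal Solver via Multirate Refinement

### 4.1 MRR Attains the Integral

**Theorem 3.** *Let $A\in\mathcal A_\nu$ and $\lambda\ge0$, and suppose that $B=A+\lambda I$ is invertible. For every budget and all admissible product errors, MRR returns $\hat x$ with*

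$$\|B\hat x-b\|\le C E_\nu\|B^{-1}b\|.\tag{5}$$

*With $\lambda=2CE_\nu$, it satisfies $\mathrm{be}(\hat x)\le4CE_\nu$ for every $A\in\mathcal A_\nu$, singular or not.*

### 4.2 MRR is Optimal among Deterministic Solvers

**Theorem 4.** *Fix a budget of $N$ products, a dimension $n\ge4N+6$, and a deterministic algorithm. Its query vectors may be arbitrary and adaptive. If $\nu=2$, it may order its tolerances adaptively. If $\nu=1$, assume that their order is fixed in advance.*

*Then there are $A\in\mathcal A_\nu$ with $\|A^{-1}\|\lesssim1/E_\nu$, a vector $b$, and admissible products, for which the output satisfies*

$$\mathrm{be}(\hat x)\gtrsim E_\nu,\qquad \|\hat x-A^{-1}b\|\ge\tfrac15\|A^{-1}b\|.$$

*For $\nu=1$, the matrix has the form $\begin{bmatrix}\lambda I&M\\-M^\top&\lambda I\end{bmatrix}$ of an augmented ridge regression problem.*

Theorems 3 and 4 give the law stated in the abstract.

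*Remark 1.* Suppose there are formats with tolerances $u_1<\dots<u_r<u_{r+1}=1$, and that $N_i$ products use format $i$ or a better one. Then

$$E_\nu=u_1+\sum_{i=1}^r\frac{u_{i+1}-u_i}{(1+N_i)^\nu},$$

and the constants in both theorems are independent of $r$. Applying the classical lower bound to one scale of the spectrum yields only the largest term of the last sum in (1). Theorem 4 shows that the obstructions at different scales add up.

**The Hard Instance.** Assume $\delta_N<1$. Let $\eta_1,\dots,\eta_N$ be the tolerances in their order of use, and put $\eta_0=\eta_{N+1}=0$. Take a path with sites $0,\dots,N+1$, in which edge $t$ joins sites $t-1$ and $t$.

For $0<\tau<1$, let $\mathcal C_\tau=\{t:\eta_t\le\tau\}$. Let $\mathcal B_\tau$ be the set of closed integer intervals between consecutive points of $\mathcal C_\tau$. We call these intervals *blocks*. There are $1+N(\tau)$ of them, and neighbouring blocks share one site. Define masses by

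$$p(\tau)=\frac{(1+N(\tau))^{-\nu-1}}{E_\nu},\qquad m_t=\int_{\eta_t}^1p\quad(1\le t\le N),\qquad m_0=m_{N+1}=1.$$

Since $\int_0^1p(\tau)(1+N(\tau))\,d\tau=1$, the total mass is at most $3$. Also $m_t\ge\int_{\eta_t}^1p$ at every site, including the two ends.

Let $V$ be the space of real functions on the sites, with inner product $\sum_tm_tx_tx_t'$. For a block $I$, let $R_I$ project orthogonally onto the functions supported in $I$ with weighted mean zero. Then

$$\|R_Ix\|^2=\sum_{t\in I}m_t(x_t-c_I)^2,$$

where $c_I$ is the weighted mean of $x$ on $I$. The lower bound rests on a Poincaré inequality that holds for every order of the tolerances.

**Lemma 5.** *If $x\in V$ and $x_{N+1}-x_0=1$, there is a probability vector $\pi$ on the edges such that*

$$\int_0^1\sum_{I\in\mathcal B_\tau}\pi(I)^{1-\nu/2}\,\|R_Ix\|^\nu\,d\tau\ \ge\ 2^{-12}E_\nu.$$

*Here $\pi(I)$ is the weight of the edges inside $I$. For $\nu=2$ the factor containing it is read as $1$.*

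### 4.3 Randomized MRR Does Better

**Theorem 6.** *For every budget there is a randomized algorithm within that budget with the following property. For every $A\in\mathcal A_\nu$, every $b\ne0$, and every admissible rule for the product errors, its output satisfies $\mathrm{be}(\hat x)\lesssim F_\nu$ with probability at least $4/5$.*

For the budget $\delta_j=(j/N)^2$ on $\mathcal A_2$, the deterministic optimum in large dimension is of order $N^{-2}\log N$. Theorem 6 gives $N^{-2}\sqrt{\log N}$.

### 4.4 Cost and Recursive Refinement

**Corollary 7.** *Let a product of tolerance $\delta$ cost $\delta^{-\gamma}$, where $\gamma\ge0$. Consider deterministic algorithms with a prescribed budget, and with a prescribed order if $\nu=1$. As $\beta\to0$, the least cost of guaranteeing backward error $\beta$ on $\mathcal A_\nu$ in all dimensions is, up to constants depending on $\gamma$,*

$$\begin{cases}\beta^{-1/\nu},&\gamma<1/\nu,\\ \beta^{-1/\nu}\log^{1+1/\nu}(1/\beta),&\gamma=1/\nu,\\ \beta^{-\gamma},&\gamma>1/\nu.\end{cases}$$

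By comparison, the best budget with a single tolerance costs $\beta^{-\gamma-1/\nu}$.

When the condition number is bounded, MRR can serve as the meta-algorithm in the recursive refinement of [3].

**Corollary 8.** *Let $A\in\mathcal A_\nu$ with a known bound $\|A^{-1}\|\le\kappa$, and let $0<u\le1/(32\kappa)$. Backward error $u$ is attained with $O(\kappa^{1/\nu}\log\frac1{\kappa u})$ products, all of tolerance at least $cu$.*

*In particular, let $M$ have full column rank and singular values in $[\sigma,1]$, and let $0<u\le\sigma/128$. Let $x^\ast$ minimize $\|b-Mx\|$, with residual $r^\ast$. Then $O(\sigma^{-1}\log(\sigma/u))$ such products with $M$ and $M^\top$ give*

$$\|M(\hat x-x^\ast)\|\lesssim u\big(\|x^\ast\|+\|r^\ast\|/\sigma\big).$$

### 4.5 Comparison with Earlier Work

Inexact Chebyshev and Krylov methods [6–10] keep the iteration fixed and find tolerances under which it converges. Van Dessel and Glineur [11] optimize an accuracy schedule against a given convergence bound. Gradient sliding [12, 13] evaluates different summands of an objective at different frequencies. It is the closest algorithmic precedent, but it evaluates each summand exactly, whereas our errors may change adversarially from call to call. Paing and Jacot [14] obtain the optimal cost of smooth convex minimization when gradients of accuracy $\delta$ cost $\delta^{-\gamma}$ with $\gamma>2$. We know of no earlier matching bounds for arbitrary budgets.

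Several ingredients are borrowed:

- Recursive refinement in variable precision goes back to Kiełbasiński [15].
- The telescoping sum (3) and the three regimes of Corollary 7 parallel multilevel Monte Carlo [16].
- Moving errors to high frequencies is the principle of sigma–delta quantization [17], and Step 3 of Section A.3 is a small-gain argument [18].
- The estimator in Theorem 6 is of the type of Rhee and Glynn [19]. Multilevel randomization is also used in [14].
- The adaptive embedding in Theorem 4 is the resisting oracle of Nemirovsky and Yudin [20].

*Remark 2 (Limitations).* Our constants are large, and we report no experiments. We do not analyze rounding in the vector operations. We do not know whether an adaptive order helps a deterministic algorithm when $\nu=1$, or whether $F_\nu$ is optimal for randomized algorithms.

## Organization of the Appendix

Sections A.1–A.3 analyze MRR. Sections A.4 and A.5 prove the lower bound and can be read independently of them. Section A.6 treats the randomized algorithm, and Sections A.7 and A.8 prove the corollaries.

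## A. Proof of Main Results

### A.1 Proof of Lemma 1

For $k\ge1$, the value $(P_kf)_t$ involves $f$ only on level-$k$ windows that end before $t$. Hence $y_t$ is available at step $t$. The coefficient of $x_t$ in the $t$-th equation of (4) is the positive scalar $\lambda+\sum_k\theta_k/(1+h_k)$. So the algorithm is explicit.

Levels $k,\dots,K-1$ together make fewer than $2^{K-k+3}$ products. Number all products in order of decreasing level, and give the $j$-th one tolerance $\delta_j$. Every level-$k$ product then has tolerance at most $\varepsilon_k$. Those with $j>N$ are free.

The bound on $e_k$ follows from orthonormality in (2). For $k=0$ it follows from $\|A\|\le1$. Since $Y_0=0$ and $P_K=0$, summation by parts gives

$$y=\sum_{k<K}(P_k-P_{k+1})Y_k.$$

The ranges of the $\Pi_k$ are nested, so $(P_k-P_{k+1})\Pi_k=P_k-P_{k+1}$. Substituting $Y_k=A\Pi_kx+e_k$ and telescoping finishes the proof. ∎

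### A.2 Proof of Lemma 2

The operators act coordinatewise, so it suffices to treat scalar signals. Write $h=h_k$.

*Part 1.* Put $Q_k=(I+(h\Delta)^{-1})^4(P_k-P_{k+1})$. We may compute on the whole axis $t\ge0$ and restrict to $t<L$ afterwards. On that axis each $P_j$ preserves $\sum_tq(t)f_t$ for every polynomial $q$ of degree at most three. Indeed, $\Pi_j$ preserves these moments and $(I-Z^{h_j})^4$ annihilates them.

Let $f$ be supported in one level-$(k+1)$ window, and put $g=(P_k-P_{k+1})f$. Then $\|g\|\le30\|f\|$, and $g$ is supported in the interval of length $10h$ that starts with this window. Its first four moments vanish, so its generating polynomial is divisible by $(1-\zeta)^4$.

For $j\le4$, the iterated partial sum $\Delta^{-j}g$ is therefore supported in the same interval, and has norm at most $(10h)^j\|g\|$. This proves the support claim and gives $\|Q_kf\|\lesssim\|f\|$. Each time lies in at most five of these intervals, so $\|Q_k\|\lesssim1$.

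*Part 2.* We have $(I+h\Delta)^{-1}=\sum_{j\ge0}w_jZ^j$, where $w_j=h^j/(1+h)^{j+1}$ is a probability distribution with mean $h$. Hence

$$D_k^\top g=\sum_jw_j\big(g-(Z^\top)^jg\big).$$

Let $g$ lie in the range of $\Pi_l$. On a level-$l$ window $I$, equivalence of norms on cubics gives

$$|g_t|\lesssim h_l^{-1/2}\|g|_I\|,\qquad |g_{t+1}-g_t|\lesssim h_l^{-3/2}\|g|_I\|.$$

At most $j$ of the pairs $(t,t+j)$ with $t\in I$ leave $I$. It follows that

$$\|g-(Z^\top)^jg\|\lesssim\min\{1,(j/h_l)^{1/2}\}\,\|g\|.$$

Jensen's inequality now gives $\|D_k^\top\Pi_l\|\lesssim\min\{1,(h/h_l)^{1/2}\}$. ∎

### A.3 Proof of Theorem 3

Put $x^\ast=B^{-1}b$ and $\Theta=\sum_k\theta_k$. By (1),

$$\Theta L^{-\nu}\lesssim\Gamma E_\nu.\tag{6}$$

**Step 1: Symbols.** We identify a power series in $Z$ with its symbol in a variable $\zeta$, and write $s=1-\zeta$. Let $\langle\cdot\rangle$ denote the mean over the circle $|\zeta|=\rho=1-1/L$. Then $\rho^{-L}\le4$. On this circle $\operatorname{Re}s\ge1/L$, and $\langle|s|^{-2}\rangle=(1-\rho^2)^{-1}\le L$.

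Let $T$ be a matrix function analytic in the unit disc, and let $\hat f(\zeta)=\sum_tf_t\zeta^t$. Parseval's identity and Cauchy's formula give, respectively,

$$\|T(Z)f\|^2\le16\,\langle\|T\hat f\|^2\rangle\le16\sup_{|\zeta|=\rho}\|T\|^2\,\|f\|^2,\tag{7}$$

$$\|(T(Z)f)_{L-1}\|\le4\,\langle\|T\|^2\rangle^{1/2}\|f\|.\tag{8}$$

The symbol of $D_k$ is $h_ks/(1+h_ks)$. For $\operatorname{Re}s>0$, the identity $1/D_k=1+1/(h_ks)$ shows that

$$|D_k|\le\min\{1,h_k|s|\},\qquad \operatorname{Re}D_k\ge|D_k|^2,\qquad |\arg D_k|\le|\arg s|.$$

The symbol of $\Phi$ is $s^{\nu-1}\psi$, where $\psi=\sum_k(\theta_k/h_k)D_k$. On the circle we therefore have

$$|\psi|\le\Theta|s|,\qquad \operatorname{Re}\psi\ge\frac{\theta_k}{h_k}|D_k|^2,\qquad |\psi|\le L|s|\operatorname{Re}\psi.\tag{9}$$

**Step 2: The resolvent.** For $|\zeta|<1$ and every complex vector $v$, we have $\operatorname{Re}(s^{1-\nu}v^\ast Bv)\ge0$. For $\nu=1$ this is accretivity. For $\nu=2$ it follows from $v^\ast Bv\ge0$ and $\operatorname{Re}(1/s)>0$. Hence

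$$\operatorname{Re}\,v^\ast(\psi I+s^{1-\nu}B)v\ge\operatorname{Re}\psi\,\|v\|^2.\tag{10}$$

So $G=(\Phi+B)^{-1}$ has a symbol analytic in the disc, with $\|G\|\le(|s|^{\nu-1}\operatorname{Re}\psi)^{-1}$. By (9), on the circle,

$$\theta_kh_k^{-\nu}|D_k|^3\|G\|\le1,\qquad \|GB\|=\|I-\Phi G\|\le2L|s|.\tag{11}$$

Let $x^0=G\tilde b$. This is $GBs^{-2}$ applied to the signal $(x^\ast,0,\dots,0)$. Thus (7) and (11) give

$$\|x^0\|\le8L^{3/2}\|x^\ast\|.\tag{12}$$

By Lemmas 1 and 2,

$$x=x^0-\sum_kD_kg_k,\qquad g_k=D_k^3GQ_ke_k.\tag{13}$$

Put $X_k=\|\Pi_kx\|$. We have $\|Q_ke_k\|\lesssim\varepsilon_kX_k$ and $\varepsilon_k=\theta_kh_k^{-\nu}/\Gamma$. Together with (7) and (11), this yields

$$\|g_k\|\lesssim X_k/\Gamma,\qquad \|Q_ke_k\|\lesssim\Theta h_k^{-\nu}X_k,\tag{14}$$

with constants independent of $\Gamma$. The remaining steps use the product errors only through (14).

**Step 3: The iterates stay bounded.** By (13), (14) and Lemma 2,

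$$X_l\le\|x^0\|+\frac{C'}\Gamma\sum_k\min\{1,2^{(k-l)/2}\}X_k.$$

Let $X=\max_l(h_l/L)^{1/4}X_l$. Then

$$X\le\|x^0\|+\frac{C'}\Gamma X\sum_{j\in\mathbb Z}2^{-|j|/4}.$$

Fix $\Gamma$ so large that the last term is at most $X/2$. We obtain

$$X_k\le2(L/h_k)^{1/4}\|x^0\|.\tag{15}$$

**Step 4: The residual.** Put $\omega=\binom{L+4}5\ge L^5/120$. Then $\omega\hat x=(\Delta^{-4}x)_{L-1}$ and $\omega b=(\Delta^{-4}\tilde b)_{L-1}$. By (4) and (13), the vector $\omega(b-B\hat x)$ is the last entry of

$$\Delta^{-4}\Phi x^0-\sum_k\Delta^{-4}\Phi D_k\,g_k+\sum_k\Delta^{-4}D_k^4\,Q_ke_k.$$

Since $|s|\ge1/L$ and $|D_k|^4\le|h_ks|^{\nu+1}$, the three symbols satisfy

$$|s^{-4}\Phi|\le\frac{\Theta L^{3-\nu}}{|s|},\qquad |s^{-4}\Phi D_k|\le\frac{\Theta h_kL^{2-\nu}}{|s|},\qquad |s^{-4}D_k^4|\le\frac{h_k^{\nu+1}L^{2-\nu}}{|s|}.$$

Apply (8) and (14), and then (15) and (12):

$$\omega\|b-B\hat x\|\lesssim\Theta L^{7/2-\nu}\Big(\|x^0\|+\sum_k\frac{h_k}LX_k\Big)\lesssim\Theta L^{5-\nu}\|x^\ast\|.$$

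With (6), this proves (5).

**Step 5: Backward error.** Let $\lambda=2CE_\nu$. Accretivity gives $\|B^{-1}\|\le1/\lambda$. So (5) implies $\|\hat x-x^\ast\|\le\|x^\ast\|/2$, and hence $\|x^\ast\|\le2\|\hat x\|$. Therefore

$$\|A\hat x-b\|\le\lambda\|\hat x\|+CE_\nu\|x^\ast\|\le4CE_\nu\|\hat x\|.\qquad∎$$

### A.4 Proof of Lemma 5

Subtract a constant so that $x_0=0$ and $x_{N+1}=1$.

**Step 1: A monotone substitute for $x$.** Put $\xi_0=0$ and $\xi_{N+1}=1$. Insert the other sites in order of increasing $\eta_t$, breaking ties arbitrarily. When $t$ is inserted between its current neighbours $i<j$, let $\xi_t$ be the point of $[\xi_i,\xi_j]$ nearest to $x_t$.

The sequence $\xi$ is nondecreasing. By induction, current neighbours $i<j$ always satisfy

$$\xi_i=\xi_j\qquad\text{or}\qquad x_i\le\xi_i<\xi_j\le x_j.\tag{16}$$

Indeed, if $\xi_i<\xi_t$, then $x_i\le\xi_i$ by the induction hypothesis, and $\xi_t\le x_t$ by the choice of $\xi_t$. The pair $(t,j)$ is symmetric.

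The endpoints of a block are neighbours at some stage, so (16) holds for every block $I=[i,j]$. Put $\Xi_I=(\xi_i,\xi_j)$ and $\pi_t=\xi_t-\xi_{t-1}$. Then $\pi(I)=|\Xi_I|$.

For $y\in(0,1)$ different from every $\xi_t$, let $I\in\mathcal B_\tau$ be the block with $y\in\Xi_I$. Define

$$\ell_\tau(y)=|\Xi_I|,\qquad d_\tau(y)=|y-c_I|,\qquad \mu_\tau(y)=\int_\tau^1\frac{p(\sigma)}{\ell_\sigma(y)}\,d\sigma.$$

Since $\int_0^1dy/\ell_\sigma(y)\le1+N(\sigma)$, we have $\int_0^1\mu_0\,dy\le1$. Also $\partial_\tau\mu_\tau=-p/\ell_\tau$ almost everywhere. Hence

$$\iint\frac{p}{\ell_\tau\sqrt{\mu_\tau}}\,d\tau\,dy=\int_0^12\sqrt{\mu_0}\,dy\le2.\tag{17}$$

**Step 2: The variance of one block.** Let $I\in\mathcal B_\tau$ and $\sigma\ge\tau$. The blocks of $\mathcal B_\sigma$ subdivide $I$, and each site is an endpoint of at most two of them. For such a block $[i,j]$ and $y\in\Xi_{[i,j]}$, (16) gives

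$$(y-c_I)^2\le(x_i-c_I)^2+(x_j-c_I)^2.$$

Averaging over $y$ and summing over these blocks gives

$$\sum_{t\in\mathcal C_\sigma\cap I}(x_t-c_I)^2\ge\frac12\int_{\Xi_I}\frac{d_\tau^2}{\ell_\sigma}\,dy.$$

Multiply by $p(\sigma)$ and integrate over $\sigma\in(\tau,1)$. Since $m_t\ge\int_{\eta_t}^1p$, we get

$$\|R_Ix\|^2\ge\frac12\int_{\Xi_I}d_\tau^2\,\mu_\tau\,dy.$$

Use this directly if $\nu=2$, and with the Cauchy–Schwarz inequality on $\Xi_I$ if $\nu=1$. In both cases the left side of Lemma 5 is at least $\mathcal E/2$, where

$$\mathcal E=\iint d_\tau^\nu\,\mu_\tau^{\nu/2}\,d\tau\,dy.$$

**Step 3: Summing the scales.** Let $\alpha=\nu/(\nu+1)$. On at least half of each interval $\Xi_I$ we have $d_\tau\ge\ell_\tau/4$. Hence

$$\iint\Big(\frac{p\,d_\tau}{\ell_\tau}\Big)^\alpha d\tau\,dy\ge\frac18\int_0^1p^\alpha\,d\tau=\frac18E_\nu^{1/(\nu+1)}.$$

The integrand equals

$$\big(d_\tau^\nu\mu_\tau^{\nu/2}\big)^{1/(\nu+1)}\Big(\frac p{\ell_\tau\sqrt{\mu_\tau}}\Big)^\alpha.$$

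By Hölder's inequality and (17), its integral is at most $\mathcal E^{1/(\nu+1)}2^\alpha$. Thus $\mathcal E\ge8^{-\nu-1}2^{-\nu}E_\nu\ge2^{-11}E_\nu$. ∎

### A.5 Proof of Theorem 4

Products of tolerance $1$ can be answered by zero, so assume $\delta_N<1$. We may also assume that the algorithm uses its whole budget. Put $\Lambda=2^{-14}E_\nu$ and $\lambda=\Lambda/100$.

For a given order $\eta$, we construct a space $U$ and operators $T_\tau$ on $U$ with $\|T_\tau\|\le2$. We then set

$$T^{(\delta)}=\frac14\int_\delta^1T_\tau\,d\tau,\qquad T=T^{(0)}.$$

Thus $\|T\|\le\frac12$ and $\|T-T^{(\delta)}\|\le\delta$.

**Step 1: The operator for $\nu=2$.** Take $U=V$ and $T_\tau=\sum_{I\in\mathcal B_\tau}R_I$. Each site lies in at most two blocks of $\mathcal B_\tau$, so $0\preceq T_\tau\preceq2I$. The operator $T$ annihilates constants. By Lemma 5,

$$\langle x,Tx\rangle\ge\Lambda(x_{N+1}-x_0)^2.\tag{18}$$

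**Step 2: The operator for $\nu=1$.** Let $w_I$ be the measure of $\{\tau:I\in\mathcal B_\tau\}$. The left side of Lemma 5 is the finite sum

$$f(\pi,x)=\sum_Iw_I\,\pi(I)^{1/2}\|R_Ix\|.$$

This function is continuous, concave in $\pi$ on a compact simplex, and convex in $x$ on the hyperplane $x_{N+1}-x_0=1$. For such a function, the minimax theorem [21] gives $\max_\pi\inf_xf=\inf_x\max_\pi f$. By homogeneity, a single $\pi$ therefore satisfies

$$f(\pi,x)\ge4\Lambda\,|x_{N+1}-x_0|\qquad\text{for all }x\in V.$$

By the Hahn–Banach theorem, there are vectors $a_I$ in the range of $R_I$, with $\|a_I\|\le1$, such that

$$\sum_Iw_I\,\pi(I)^{1/2}\langle a_I,x\rangle=4\Lambda(x_{N+1}-x_0)\qquad\text{for all }x\in V.$$

Let $W$ be the Euclidean space of functions on the edges, and let $g=(\sqrt{\pi_t})_t$, a unit vector in $W$. Let $g_I$ be the normalized restriction of $g$ to the edges of $I$, or zero if $\pi(I)=0$. Define

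$$J_\tau x=\sum_{I\in\mathcal B_\tau}\langle a_I,x\rangle g_I,\qquad J=\frac14\int_0^1J_\tau\,d\tau.$$

The $g_I$ in this sum have disjoint supports, so $\|J_\tau\|\le\sqrt2$. The operator $J$ annihilates constants. Since $\langle g,g_I\rangle=\pi(I)^{1/2}$,

$$\|Jx\|\ge|\langle g,Jx\rangle|=\Lambda|x_{N+1}-x_0|.\tag{19}$$

Take $U=V\oplus W$ and the skew-adjoint operators $T_\tau(x,z)=(-J_\tau^\ast z,\ J_\tau x)$.

**Step 3: Each product reveals one index.** Let $U_t$ be spanned by the sites of index at most $t$ and, if $\nu=1$, by the edges of index at most $t$. If $\tau\ge\eta_t$, then $t\in\mathcal C_\tau$. So every block of $\mathcal B_\tau$ that meets $[0,t-1]$ lies in $[0,t]$. Hence

$$T^{(\eta_t)}U_{t-1}\subset U_t.\tag{20}$$

For $\nu=2$, the restriction of $T^{(\eta_t)}$ to $U_{t-1}$ depends only on the budget and on $\eta_1,\dots,\eta_t$. For $\nu=1$ the order is fixed, so all the operators are known at the start.

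We build an isometry $\Omega:U\to\mathbb R^n$ while the algorithm runs.

- Map the indicator of site $0$ to a unit vector $b$.
- On receiving the $t$-th query $(v_t,\eta_t)$, map the normalized coordinate vectors of index $t$ to orthonormal vectors. Choose them orthogonal to all earlier images and to $v_1,\dots,v_t$.
- At the end, choose the images of index $N+1$ orthogonal to all earlier images, to all queries, and to the output $\hat x$.

Dimension $2N+3$ suffices for the sites. For $\nu=1$, we place the sites and the edges in complementary coordinate subspaces, each of dimension at least $2N+3$.

These rules ensure that $\Omega^\ast v_t\in U_{t-1}$. By (20), the answer

$$\lambda v_t+\Omega T^{(\eta_t)}\Omega^\ast v_t$$

is determined at time $t$. It is an admissible product for the final matrix $A=\lambda I+\Omega T\Omega^\ast$. This matrix belongs to $\mathcal A_\nu$, has the stated form, and satisfies $\|A^{-1}\|\le1/\lambda$.

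**Step 4: The solution reaches the last site.** Identify $U$ with its image, and let $x$ be the $V$-component of $x^\ast=A^{-1}b$. Then $(H+\lambda I)x=b$, where $H=T$ for $\nu=2$ and $H=J^\ast J/\lambda$ for $\nu=1$. In both cases $H\succeq0$ and $H\mathbf 1=0$. By (18) or (19),

$$\langle x,Hx\rangle\ge100\lambda(x_{N+1}-x_0)^2.$$

Since $m_0=1$ and $\|\mathbf1\|^2\le3$, the spectral theorem gives

$$\frac1{3\lambda}\le x_0=\langle b,(H+\lambda I)^{-1}b\rangle\le\frac1\lambda.$$

Also $\langle x,Hx\rangle\le\langle x,b\rangle=x_0$. Hence $|x_{N+1}-x_0|\le1/(10\lambda)$, and so $x_{N+1}\ge1/(5\lambda)$.

The output has no component on site $N+1$, whose mass is $1$. Therefore

$$\|\hat x-x^\ast\|\ge\frac1{5\lambda}\ge\frac{\|x^\ast\|}5.$$

It follows that $\|\hat x\|\le6\|\hat x-x^\ast\|$, and

$$\|b-A\hat x\|\ge\lambda\|\hat x-x^\ast\|\ge\lambda\|\hat x\|/6.\qquad∎$$

### A.6 Proof of Theorem 6

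Keep $K$ as in Section 3, and now put $\varepsilon_l=\delta_{2^{K-l+6}}$ for $0\le l\le K$.

**Step 1: Debiased products.** Replace each level-$k$ product in (2) by the following procedure. Compute $o_k=\mathcal O_{\varepsilon_k}(v)$. For $l=k+1,\dots,K$ in turn, stop with probability $2/3$, and otherwise compute $o_l=\mathcal O_{\varepsilon_l}(v)$. Let $\chi_l$ indicate that $o_l$ was computed. Return

$$o_k+\sum_{l>k}3^{l-k}\chi_l(o_l-o_{l-1}).$$

With $r_l=o_l-Av$, the error of this estimate is

$$\sum_{l=k}^{K-1}3^{l-k}(\chi_l-3\chi_{l+1})r_l+3^{K-k}\chi_Kr_K.$$

The terms in the sum are martingale differences, because $r_l$ is chosen before the next coin is tossed. Condition on the history before the procedure. The error then has mean of norm at most $\varepsilon_K\|v\|$, and second moment at most $4\bar\varepsilon_k^2\|v\|^2$, where

$$\bar\varepsilon_k^2=\sum_{l=k}^K3^{l-k}\varepsilon_l^2.$$

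The total number of products $o_l$ is a sum of independent Bernoulli variables, with mean at most

$$\sum_{k\le l}4\cdot2^{K-k}\,3^{k-l}\le12\cdot2^{K-l}.$$

We abort if this number would exceed $32\cdot2^{K-l}$ for some $l$. By Chebyshev's inequality and a union bound, this has probability at most $0.06$. The numbering argument of Section A.1 shows that the budget is respected. Below we analyze the process without aborting, with any extra products answered exactly.

**Step 2: The weights.** Put $a_k=\bar\varepsilon_kh_k^\nu$ and $S_k=(a_0^2+\dots+a_k^2)^{1/2}$, with $S_{-1}=0$. In (4) use

$$\theta_k=\Gamma\big(S_k-S_{k-1}+\varepsilon_Kh_k^\nu\big).$$

Let $\Theta_k=\theta_0+\dots+\theta_k$. Since $3<4^\nu$, we have $\sum_ka_k^2\lesssim\sum_l(\varepsilon_lh_l^\nu)^2\lesssim L^{2\nu}F_\nu^2$. Therefore

$$\Theta\lesssim\Gamma L^\nu F_\nu,\qquad \theta_k\Theta_k\ge\tfrac12\Gamma^2a_k^2,\qquad a_k\le\Theta,\qquad\theta_0\ge\Gamma.\tag{21}$$

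**Step 3: The response to one error.** Let $k\ge1$, $h=h_k$ and $\theta_k>0$. Let $v$ be a vector, and let $f$ be a scalar signal supported in an interval of length $10h$. We claim that

$$\|D_k^3G(fv)\|^2\lesssim\frac{h^{2\nu}}{\theta_k\Theta_k}\|f\|^2\|v\|^2.\tag{22}$$

Put $z(\zeta)=s^{\nu-1}Gv$ and $\varphi(\zeta)=\operatorname{Re}v^\ast z(\zeta)$. The function $\varphi$ is harmonic in the disc. By (10),

$$\operatorname{Re}\psi\,\|z\|^2\le\varphi\le\|v\|^2/\operatorname{Re}\psi.$$

With (9), this gives

$$|D_k|^6\|Gv\|^2\le h^{2\nu-2}|D_k|^2\|z\|^2\le h^{2\nu-1}\varphi/\theta_k.$$

By (7), it remains to show that $\langle\varphi|\hat f|^2\rangle\lesssim h\|f\|^2\|v\|^2/\Theta_k$.

On the circle, the frequencies of $\hat f$ lie in an interval of length $10h$. So $\hat f$ is reproduced by convolution with a modulated de la Vallée Poussin kernel. At angle $\vartheta\in[-\pi,\pi]$, this kernel has modulus $\lesssim\min\{h,1/(h\vartheta^2)\}$. It is thus dominated by a constant times the Poisson kernel $\mathcal P$ of radius $1-1/h$. Hence $|\hat f|^2\lesssim\mathcal P\ast|\hat f|^2$, and

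$$\langle\varphi|\hat f|^2\rangle\lesssim\langle(\mathcal P\ast\varphi)|\hat f|^2\rangle\le\|f\|^2\sup_{|\zeta|\le1-1/h}\varphi.$$

In that smaller disc $\operatorname{Re}s\ge1/h$. For $l\le k$ it follows that

$$\frac{\operatorname{Re}D_l}{h_l}\ge\frac{\operatorname{Re}s}{1+h_l\operatorname{Re}s}\ge\frac1{2h}.$$

So $\operatorname{Re}\psi\ge\Theta_k/(2h)$ there, which proves (22).

**Step 4: Conclusion.** Read all norms of signals in Section A.3 as root mean squares over the randomness. They are finite, since the process is bounded. We check (14).

For $k=0$ the earlier argument applies, because $\theta_0\ge\Gamma$. For $k\ge1$, Step 1 and (21) give

$$\|Q_ke_k\|\lesssim\bar\varepsilon_kX_k\le\Theta h_k^{-\nu}X_k.$$

To bound $g_k$, we may assume $a_k>0$, since otherwise $e_k=0$. Split the error of each debiased product into its conditional mean and a martingale difference.

- The means form a signal of norm at most $\varepsilon_KX_k$. Since $\theta_k\ge\Gamma\varepsilon_Kh_k^\nu$, (11) bounds their contribution to $g_k$ by $O(X_k/\Gamma)$.
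- The martingale differences enter $g_k$ through fixed linear maps, so their contributions are orthogonal in mean square. Apply (22) to each, with $f=Q_kq$, using Lemma 2. Their total squared contribution is $\lesssim a_k^2X_k^2/(\theta_k\Theta_k)\lesssim X_k^2/\Gamma^2$.

Thus (14) holds. Steps 3 and 4 of Section A.3, together with (21), give

$$\big(\mathbb E\|B\hat x-b\|^2\big)^{1/2}\le CF_\nu\|x^\ast\|.$$

With probability at least $8/9$, the residual is at most three times this bound. Take $\lambda=6CF_\nu$ and conclude as in Step 5 of Section A.3. The success probability is at least $8/9-0.06>4/5$. ∎

### A.7 Proof of Corollary 7

By Theorems 3 and 4, it suffices to minimize $\sum_{j\le N}\delta_j^{-\gamma}$ subject to $E_\nu\lesssim\beta$.

*Lower bounds.* We have $E_\nu\ge\max\{\delta_1,(1+N)^{-\nu}\}$. So the cost is $\gtrsim\max\{\beta^{-\gamma},\beta^{-1/\nu}\}$.

Now let $\gamma=1/\nu$. Put $a_i=2^{-\nu i}\delta_{2^i}$ for the $m\gtrsim\log(1/\beta)$ indices with $2^i\le N$. The cost is at least $\frac12\sum_ia_i^{-\gamma}$. By convexity and (1),

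$$\sum_ia_i^{-\gamma}\ge m^{1+\gamma}\Big(\sum_ia_i\Big)^{-\gamma}\gtrsim m^{1+\gamma}\beta^{-\gamma}.$$

*Upper bounds.* By (1), each of the following budgets has $E_\nu\lesssim\beta$ and the stated cost.

- If $\gamma<1/\nu$, choose $r>\nu$ with $r\gamma<1$. Take $\delta_j=(j/N)^r$ with $N\asymp\beta^{-1/\nu}$.
- If $\gamma=1/\nu$, take $\delta_j=(j/N)^\nu$ with $N\asymp(\beta^{-1}\log(1/\beta))^{1/\nu}$.
- If $\gamma>1/\nu$, choose $r$ with $1/\gamma<r<\nu$. Take $\delta_j=\beta j^r$ with $N=\lfloor\beta^{-1/r}\rfloor$. ∎

### A.8 Proof of Corollary 8

Suppose that a solver $\mathcal S_k$ has backward error at most $\beta_k\le1/(32\kappa)$ on all nonzero inputs, and maps zero to zero. With $\delta=4\kappa\beta_k^2\le\beta_k$, define

$$z=\mathcal S_k(b),\qquad r=b-\mathcal O_\delta(z),\qquad d=\mathcal S_k(r),\qquad \mathcal S_{k+1}(b)=z+d.$$

Then $\|r\|\le2\beta_k\|z\|$ and $\|d\|\le\kappa(\|r\|+\beta_k\|d\|)$. Hence $\|d\|\le4\kappa\beta_k\|z\|\le\|z\|/2$. The new residual has norm at most

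$$\beta_k\|d\|+\delta\|z\|\le8\kappa\beta_k^2\|z\|.$$

So $\mathcal S_{k+1}$ has backward error at most $\beta_{k+1}=16\kappa\beta_k^2$.

Let $D$ be the largest integer with $2^D\le\log_2\frac1{16\kappa u}$. Choose $\beta_0$ so that $\beta_D=u$. Then $1/64<\kappa\beta_0\le1/32$. For $\mathcal S_0$, use Theorem 3 with

$$N=\lceil(c\beta_0)^{-1/\nu}\rceil,\qquad \delta_j=\max\{c\beta_0,(j/N)^{\nu+1}\},$$

where $c\le1/4$ is a small constant. The recursion makes $2^D$ calls to $\mathcal S_0$ and $2^D-1$ further products. Every tolerance is at least $cu$. This proves the first claim.

For least squares, consider

$$\frac12\begin{bmatrix}\sigma I&M\\-M^\top&0\end{bmatrix}\begin{bmatrix}r^\ast/\sigma\\x^\ast\end{bmatrix}=\frac12\begin{bmatrix}b\\0\end{bmatrix}.$$

The matrix lies in $\mathcal A_1$. The singular value decomposition of $M$ shows that its inverse has norm at most $4/\sigma$. Apply the first claim with $\kappa=4/\sigma$, and call the output $(\hat z,\hat x)$. Since $\kappa u\le1/32$, its norm is at most twice that of the exact solution.

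Hence $f=b-\sigma\hat z-M\hat x$ and $g=M^\top\hat z$ both have norm $\lesssim u(\|x^\ast\|+\|r^\ast\|/\sigma)$. Finally,

$$M(x^\ast-\hat x)=MM^\dagger f+\sigma(M^\dagger)^\top g,$$

which has norm at most $\|f\|+\|g\|$. ∎
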